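# Instrumental Variables with Selection on Gains: Only Present Values Have a Dynamic LATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables (IV) estimates of dynamic effects in trials with crossovers assume that early and late takers gain equally from treatment. This paper determines what a single randomization reveals when they do not. As long as postponing treatment leaves compliers' average effects unchanged, the ratio of discounted intention-to-treat effects to discounted first stages is a local average treatment effect (LATE) for the present value of treatment. The main result is a converse. Two hypotheses about compliers' effect curves, one of them open, can be told apart in every trial if and only if a present value at a single discount factor separates them. Present values, whose limits are the first-period and long-run effects, are therefore the only continuous summaries of an effect curve for which any estimand is a LATE, up to monotone transformation. With negative discount factors allowed, this remains true in each fixed design with immediate compliance and partial crossover. In such designs, the smallest achievable error for a linear summary equals, up to design constants, the departure of its weights from geometric decay.

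## 1 Introduction

Patients assigned to the control arm of a long trial often get treated anyway, and they choose when. In the ISCHEMIA trial of coronary revascularization, 12% of controls had been revascularized by the first annual follow-up and 29% by the fifth. These crossovers were markedly sicker than other participants. They may well have crossed over because they had more to gain.

Angrist et al. (2025) show how to recover the effect of each additional year of exposure from such a trial. The first follow-up wave gives the effect of one year of exposure. This is used to remove the contribution of crossovers from the second wave, which then gives the effect of two years, and so on. Two-stage least squares (2SLS) automates the recursion. The supporting assumption, *wave ignorability*, joins two restrictions. Effects must not depend on the date treatment starts, and they must not depend on who takes it up. The second restriction rules out selection on gains, which is the heterogeneity that the LATE theorem of Imbens and Angrist (1994) was designed to allow.

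This paper asks what can be learned about dynamic effects once selection on gains is restored. Give each participant an *effect curve*, which lists the gain from one year of exposure, two years, and so on. Many summaries of this curve are of interest, including the five-year effect, the peak effect, the rate of fade-out, and the discounted gain used in cost-effectiveness analysis. For which of these is there a LATE theorem?

The answer is the discounted gain and nothing else. Theorem 1 shows that a discounted Wald ratio is a positively weighted average of compliers' present values. It also equals the present value of the 2SLS coefficients, even when those coefficients describe nobody's curve.

Theorem 2, the main result, shows that present values exhaust the robust content of the experiment. Suppose that every complier's curve lies in one set, or that every complier's curve lies in another. The data are guaranteed to reveal which is true exactly when, at some discount factor, the two sets fall on opposite sides of a present-value threshold. Apart from an openness condition, the sets are arbitrary. The analyst may use the whole joint distribution of assignment, take-up dates, and outcome paths.

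Three further results bring this closer to practice. Theorem 3 shows that knowing the compliance pattern does not help, even when it has the favorable form seen in ISCHEMIA. Theorem 4 gives upper and lower bounds of the same order on the error that any other linear summary must incur. Theorem 5 gives an exact causal interpretation to pooled IV with finitely many waves.

The recursion studied here also appears in Cellini, Ferreira, and Rothstein (2010) and Ferman and Tecchio (2025). The latter paper shows that wave-by-wave IV estimands can weight effects negatively, and it offers either point identification under homogeneity or bounds. Other work accommodates heterogeneity with conditional independence assumptions (Hsu and Shen, 2024) or time-varying instruments (Sojitra and Syrgkanis, 2024). Negative-weight results, including those of Blandhol et al. (2022), concern particular estimands, whereas the converses here cover every functional of the data. Goff (2024) characterizes IV identification when outcomes are unrestricted. The question here arises because outcomes in different waves are linked through one effect curve.

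Ratios of summed or discounted effects have precedents, notably cumulative fiscal multipliers (Ramey and Zubairy, 2018) and the cost-benefit parameter of de Chaisemartin and D'Haultfœuille (2024). Closest is Ghosh and Wager (2026). They identify a ratio of discounted effects in dynamic regression discontinuity designs, interpret it as a marginal policy effect, and note that it is a present value under constant effects. Theorem 1(i) is an IV counterpart of their result, and is essentially the average causal response (ACR) theorem of Angrist and Imbens (1995) applied to a discounted outcome. To our knowledge, the converses in Theorems 2–4 have no counterpart in this literature.

The idea behind Theorem 2 comes from finance. When investment projects can be started at any date, absence of arbitrage is equivalent to the existence of a discount rate at which no project has positive net present value (Cantor and Lippman, 1983; Adler and Gale, 1997; Carassus and Jouini, 1998). We show that observational equivalence in a trial has the same structure as such an arbitrage. The discount factor then comes from the positive-eigenvector argument of Krein and Rutman (1948).

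The next section gives an example. Section 3 states the results, Section 4 applies them to the published ISCHEMIA estimates, and Section 5 concludes. Proofs are in the appendix.

## 2 A Trial with Two Readings

Consider a trial in which everyone assigned to treatment is treated at once. Half of the controls cross over in wave 2, and the rest are never treated. Table 1 lists every outcome path observed.

**Table 1. Observed outcome paths**

| Arm | Share of arm | Treated from | Wave 1 | Wave 2 | Wave 3 | Wave $w\ge2$ |
|---|---|---|---|---|---|---|
| Treatment | 1/2 | wave 1 | 84 | 82 | 81 | $80+2^{3-w}$ |
| Treatment | 1/2 | wave 1 | 80 | 80 | 80 | 80 |
| Control | 1/2 | wave 2 | 76 | 82 | 81 | $80+2^{3-w}$ |
| Control | 1/2 | never | 80 | 80 | 80 | 80 |

The data do not say which half of the treatment arm would have crossed over. If it is the second half, everyone has the effect curve $4,2,1,\dots$. Wave ignorability holds, and 2SLS correctly reports a benefit that halves each year. If it is the first half, crossovers gain a permanent 8 points and the others gain nothing. The 2SLS coefficients are unchanged, but nobody's benefit fades.

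The two readings nevertheless agree about present values. Discount the 2SLS coefficients with weights $(1-\beta)\beta^{t-1}$. The result is
$$
\frac{8(1-\beta)}{2-\beta}=\frac{1-\beta}{2-\beta}\times 8+\frac{1}{2-\beta}\times 0 .
$$
On the first reading, this is everyone's discounted gain. On the second, it is a weighted average of the two groups' discounted gains. The next section shows that this agreement is general, and that no other way of summarizing the curve shares it.

## 3 IV with Selection on Gains

### 3.1 Conceptual Framework

The notation follows Angrist et al. (2025). Assignment is $Z\in\{0,1\}$, and waves are indexed by $w=1,2,\dots$. Treatment is irreversible. Under assignment $z$ it begins in wave $S(z)\in\{1,2,\dots,\infty\}$, so exposure in wave $w$ is $T_w(z)=\max\{w-S(z)+1,0\}$. The wave-$w$ outcome after $t$ periods of exposure is $Y_w(t)$, a notation that imposes the exclusion restriction. Potential outcomes are bounded by a constant, which may differ across trials.

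The *data* are the joint distribution of $Z$, $S(Z)$, and the path $Y_w=Y_w(T_w(Z))$, $w\ge1$. Unlimited follow-up makes the negative results stronger. Section 3.5 treats finite follow-up.

**Assumption 1 (Independence).** *$0<P[Z=1]<1$, and $Z$ is independent of the collection consisting of $S(1)$, $S(0)$, and all potential outcomes.*

**Assumption 2 (Monotonicity).** *$S(1)\le S(0)$ almost surely.*

*Compliers* have $S(1)<S(0)$. Their *delay* is $D=S(0)-S(1)\in\{1,2,\dots,\infty\}$, and $D=0$ for everyone else. The event $C_k=\{S(1)\le k<S(0)\}$ says that assignment changes treatment status in wave $k$. The intention-to-treat (ITT) effect and first stage in wave $w$ are
$$
\rho_w=E[Y_w\mid Z=1]-E[Y_w\mid Z=0],
$$
$$
\pi_w=P[S(Z)\le w\mid Z=1]-P[S(Z)\le w\mid Z=0]=P[C_w].
$$

**Assumption 3 (Relevance).** *$\pi_1>0$, and either $P[D=\infty]>0$ or $E[D]<\infty$.*

The second clause is a regularity condition, used only for long-run effects.

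The event $\{T_w(1)\ge t>T_w(0)\}$ is $C_{w-t+1}$. The incremental and cumulative 2SLS estimands of Angrist et al. (2025) are therefore the numbers $\lambda_t$ and $\Lambda_t$ that solve
$$
\rho_w=\sum_{t=1}^w\pi_{w-t+1}\lambda_t,\qquad \Lambda_t=\sum_{j=1}^t\lambda_j. \tag{1}
$$

A participant's *effect curve* for treatment begun in wave $k$ is
$$
G_k(t)=Y_{k+t-1}(t)-Y_{k+t-1}(0),\qquad t\ge1 .
$$
The next assumption keeps the part of wave ignorability that concerns dates.

**Assumption 4 (No Drift).** *$E[G_{k+1}(t)-G_k(t)\mid C_k]=0$ for all $t$ and all $k$ with $\pi_k>0$.*

This compares two start dates for the same people. It is implied by strong wave ignorability (Assumption 6 in Angrist et al., 2025), which makes both conditional means equal to $\Lambda_t$. It is strictly weaker, because effects may differ freely across the groups $C_k$. Crossover may also respond to news. If take-up in wave $k$ depends only on private information $\mathcal F_k$, Assumption 4 holds whenever $E[G_{k+1}(t)-G_k(t)\mid\mathcal F_k]=0$.

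The negative results are proved under a much stronger restriction on dates. Let $\mathcal G$ be the space of convergent sequences $g=(g(1),g(2),\dots)$, with limit $g(\infty)$ and norm $\|g\|=\sup_t|g(t)|$. A trial is *stable* if it satisfies Assumptions 1–3 and each participant has a single curve $g\in\mathcal G$, with $G_k=g$ for all $k$. This curve varies across participants and may be related to take-up dates in any way. Both readings of Table 1 are stable trials.

Finally, the *present value* of a curve at discount factor $\beta$ is
$$
V_\beta(g)=(1-\beta)\sum_{t\ge1}\beta^{t-1}g(t)\quad\text{for }|\beta|<1,\qquad V_1(g)=g(\infty).
$$
With this scaling, a permanent gain of one point has value one. As $\beta$ runs from 0 to 1, $V_\beta$ moves from the first-period effect to the long-run effect.

### 3.2 IV for Present Values

Define the discounted Wald ratio
$$
\tau(\beta)=\lim_{\bar w\to\infty}\frac{\sum_{w\le\bar w}\beta^{w-1}\rho_w}{\sum_{w\le\bar w}\beta^{w-1}\pi_w}. \tag{2}
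$$
This is a just-identified IV estimand. The dependent variable is the discounted outcome, the endogenous variable is discounted time under treatment, and the instrument is $Z$.

**Theorem 1 (Present-Value LATE).** *Suppose Assumptions 1–3 hold. For $0\le\beta<1$, let $\omega_k=\beta^{k-1}\pi_k/\sum_j\beta^{j-1}\pi_j$.*

*i. With no further assumptions,*
$$
\tau(\beta)=\sum_k\omega_k\,E\Big[\sum_{t\ge1}\beta^{t-1}\{Y_{k+t-1}(t)-Y_{k+t-1}(t-1)\}\,\Big|\,C_k\Big].
$$

*ii. Under Assumption 4, $\ \tau(\beta)=\sum_k\omega_k\,E[V_\beta(G_k)\mid C_k]$.*

*iii. In a stable trial, for every $\beta\in[0,1]$,*
$$
\tau(\beta)=\frac{E[W_\beta\,V_\beta(g)]}{E[W_\beta]}.
$$
*Here $W_\beta=\sum_k\beta^{k-1}\mathbf 1[C_k]$ for $\beta<1$. At $\beta=1$, the weight is $\mathbf 1[D=\infty]$ if $P[D=\infty]>0$, and $D$ otherwise.*

*iv. If $\beta<1$ and $\sum_t\beta^{t-1}|\Lambda_t|<\infty$, then $\tau(\beta)=V_\beta(\Lambda)$. The sum is finite for every $\beta<1$ when $\pi_w$ is nonincreasing.*

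*Proof.* See Appendix A.1.

Part (i) averages the discounted gain from starting treatment one wave sooner. Parts (ii) and (iii) average the value of treatment relative to no treatment. Compliers are weighted by the discounted time under treatment that assignment adds for them, so the population averaged depends on $\beta$. Its mean baseline characteristics are obtained by replacing $Y_w$ in (2) with a bounded covariate times the wave-$w$ treatment dummy.

The proof also gives the consequence of drift. When Assumption 4 fails, $\tau(\beta)$ exceeds the average in part (ii) by
$$
\frac{\beta}{1-\beta}\sum_k\omega_k\,E[V_\beta(G_k)-V_\beta(G_{k+1})\mid C_k].
$$
The estimand is thus conservative when treatment becomes more valuable as a disease progresses.

### 3.3 Which Hypotheses Can a Trial Distinguish?

A *hypothesis* is a nonempty set $H\subset\mathcal G$. A stable trial *satisfies* $H$ if almost every complier's curve lies in $H$. Two hypotheses are *distinguishable* if no stable trial satisfying one generates the same data as a stable trial satisfying the other.

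This is a minimal standard, since it asks for the right answer only when compliers are unanimous. If a trial cannot distinguish "every complier's five-year effect is positive" from "no complier's five-year effect is positive," then no estimand is always an average of five-year effects.

**Theorem 2 (Present Values Are Complete).** *Let $H_1$ and $H_0$ be hypotheses, with $H_1$ open. They are distinguishable if and only if there are $\beta\in[0,1]$, $\sigma\in\{-1,1\}$, and $\kappa\in\mathbb R$ such that*
$$
\sigma V_\beta(g)>\kappa\ \text{ for all }g\in H_1,\qquad \sigma V_\beta(g)\le\kappa\ \text{ for all }g\in H_0 . \tag{3}
$$
*In that case, they are distinguished by comparing $\sigma\tau(\beta)$ with $\kappa$.*

*Proof.* See Appendix A.3.

Openness holds, for example, when a hypothesis is stated up to a positive tolerance, however small. The hypotheses need not be convex or linear, and they need not mention discounting. If any feature of the data always tells them apart, then so does one Wald ratio. Quantiles, serial correlations, and as-treated comparisons add nothing.

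The proof runs as follows. Regard the difference between a curve in $H_1$ and a curve in $H_0$ as the cash flow of a project. Staggered take-up starts these projects on different dates. If some staggered portfolio has zero cash flow in every wave, the two hypotheses can produce the same ITT path. A coupling argument then extends equality of ITT paths to equality of the entire data distribution. If no such portfolio exists, there is a system of prices that values every project positively at every start date. These prices can be chosen so that postponement merely rescales them, and the only such prices are geometric.

### 3.4 Immediate Compliance and Partial Crossover

Theorem 2 demands validity for every compliance pattern, as the static LATE theorem does. One might hope to do better in a particular trial. Call the joint distribution of $(Z,S(1),S(0))$ the *design*, and let $p_d=P[D=d\mid D>0]$. The following assumption describes the "immediate compliers only" (IMCO) pattern that Angrist et al. (2025) find in ISCHEMIA.

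**Assumption 5 (IMCO with Partial Crossover).** *Every complier has $S(1)=1$, and both $p_1$ and $p_\infty$ are positive.*

Under IMCO, $p_d=(\pi_d-\pi_{d+1})/\pi_1$ for finite $d$. The two positivity conditions say that the first stage falls between waves 1 and 2 and does not fall to zero. Hypotheses are *distinguishable in a design* if the definition in Section 3.3 holds among stable trials with that design.

The next result also allows prior knowledge, expressed as a set $\mathcal O$ that contains every complier's curve. For instance, $\mathcal O$ may say that effects are positive and bounded away from zero, or that all curves are close to a given one.

**Theorem 3 (Completeness in a Fixed Design).** *Fix a design satisfying Assumption 5. Let $\mathcal O\subset\mathcal G$ be open and convex, and let $H$ be a nonempty, open, proper subset of $\mathcal O$. Then $H$ and $\mathcal O\setminus H$ are distinguishable in this design if and only if*
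$$
H=\{g\in\mathcal O:\sigma V_\beta(g)>\kappa\}
$$
*for some $\beta\in(-1,1]$, $\sigma\in\{-1,1\}$, and $\kappa\in\mathbb R$.*

*Proof.* See Appendix A.4.

Knowing the design adds only the negative discount factors, whose weights alternate in sign. This is so however small the crossover rate.

These theorems determine which summaries admit a LATE theorem. Say that a summary $\Psi:\mathcal G\to\mathbb R$ *has a LATE* in a class of stable trials if some functional of the data equals $E[W\Psi(g)]$ in every trial of the class. The weight $W$ must be nonnegative, have mean one, and vanish for noncompliers. Otherwise it may depend on the trial and on unobservables in any way.

**Corollary 1 (Only Present Values Have a LATE).** *A continuous, nonconstant summary $\Psi$ has a LATE in the class of all stable trials if and only if $\Psi=\phi\circ V_\beta$ for a monotone function $\phi$ and some $\beta\in[0,1]$. The same holds in any fixed design satisfying Assumption 5, with $\beta\in(-1,1]$.*

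*Proof.* See Appendix A.5.

In particular, there is no LATE for the effect at any finite exposure $t\ge2$, for the peak effect, or for the fade-out $g(1)-g(t)$. Nor is there one for a quasi-hyperbolically discounted gain. The trial can evaluate just the exponential discounting that Strotz (1955) singled out as time consistent.

### 3.5 Finite Follow-Up

Real trials end, and a truncated present value is not exactly a present value. It matters, therefore, whether Corollary 1 is a knife-edge result. A continuous linear summary has the form
$$
L(g)=\sum_{t\ge1}c_tg(t)+c_\infty g(\infty),\qquad \sum_t|c_t|<\infty. \tag{4}
$$
Measure its departure from geometric decay by
$$
\delta(L)=\min_{|b|\le1}\Big\{\sum_{t\ge1}|c_{t+1}-b\,c_t|+(1-b)|c_\infty|\Big\}.
$$
This is zero exactly for multiples of $V_\beta$ with $\beta\in(-1,1]$.

Now fix a design and consider stable trials with $\|g\|\le1$. In each trial, let $I_L$ be the smallest closed interval containing $L(g)$ for almost every complier. Any LATE for $L$ would lie in this interval. The smallest worst-case distance that an estimand $\theta$ can achieve is
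$$
e(L)=\inf_\theta\ \sup_{\text{trials}}\ \operatorname{dist}(\theta,I_L),
$$
where the infimum is over all functionals of the data.

**Theorem 4 (The Cost of Other Summaries).** *Fix a design satisfying Assumption 5, with $m=\sum_{d<\infty}d\,p_d<\infty$. For every continuous linear summary $L$,*
$$
\frac{\min\{p_1,p_\infty\}}{24}\,\delta(L)\ \le\ e(L)\ \le\ \frac{m}{p_\infty}\,\delta(L).
$$
*The upper bound is achieved by a constant multiple of $L(\rho)$.*

*Proof.* See Appendix A.6.

When $L$ involves only the first $\bar w$ exposures, $L(\rho)$ uses only the first $\bar w$ waves. A present value truncated at $\bar w$ has $\delta\le(1-\beta)\beta^{\bar w}$. The simple average of the first $\bar w\ge2$ effects has $\delta=1/\bar w$. The effect at a single exposure $t\ge2$ has $\delta=1$, however long the trial runs.

An exact finite-horizon result is available if different exposures may be averaged over different compliers, as in the ACR theorem.

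**Theorem 5 (Cumulative Average Causal Response).** *Suppose Assumptions 1–4 hold. Let $a_1\ge\dots\ge a_{\bar w}\ge a_{\bar w+1}=0$, with $a_1>0$. Then*
$$
\frac{\sum_{w\le\bar w}a_w\rho_w}{\sum_{w\le\bar w}a_w\pi_w}
=\sum_{w\le\bar w}\sum_{t\le w}\omega_{wt}\,E[Y_w(t)-Y_w(0)\mid T_w(1)\ge t>T_w(0)]
=\sum_{w\le\bar w}\sum_{t\le w}\omega_{wt}\Lambda_t, \tag{5}
$$
*where the weights $\omega_{wt}=(a_w-a_{w+1})\pi_{w-t+1}/\sum_{v\le\bar w}a_v\pi_v$ are nonnegative and sum to one.*

*Proof.* See Appendix A.7.

The conditional means in (5) are the cumulative effects targeted by Angrist et al. (2025). Under selection on gains, the coefficient $\Lambda_t$ need not equal any of them, but the errors cancel in the average. The ratio in (5) comes from stacking the waves, including wave dummies, and instrumenting a single treatment dummy with $Z$. With independent censoring, $a_w$ is the share still observed in wave $w$, which is automatically nonincreasing.

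## 4 Revascularization Effects Revisited

This section uses only figures reported by Angrist et al. (2025). It sets aside sampling error, covariate adjustment, and deaths.

Their 2SLS estimates of effects on the Seattle Angina Questionnaire summary score are close to four points at each of five exposures. By Theorem 5, every ratio of the form (5) is a convex combination of these coefficients, so it too is about four. The same ratio is a convex combination of compliers' effects relative to no revascularization. The finding of an average gain of about four points therefore requires only Assumption 4. It stands even if the sicker patients who cross over benefit far more than others.

The flatness of the estimated curve has a different status. The first stage falls from 0.68 to 0.54, in line with Assumption 5. Take any such design, and consider fade-out $g(1)-g(5)$. Lemmas A1 and A3 below construct two trials with identical data. In one, every complier gains four points at every exposure. In the other, every complier's benefit is smaller at five years than at one.

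This does not make the ISCHEMIA data uninformative about fade-out. A particular data set can still yield useful bounds, especially when crossover is modest (Ferman and Tecchio, 2025). But reading the slope of the 2SLS curve as an average of patients' slopes requires a restriction on selection, and no other estimand avoids that requirement.

## 5 Summary and Conclusions

When participants choose when to start treatment in light of what they stand to gain, a one-time randomization still has a LATE theorem. That theorem concerns the present value of treatment. Any two hypotheses about compliers' effect curves that a trial can always tell apart, one of them open, are separated by a present value. No other continuous summary of the curve has a LATE, apart from monotone transformations.

The practical implication is to report pooled or discounted Wald ratios alongside exposure-specific 2SLS estimates. These ratios come from a just-identified IV regression, and they measure the quantity that cost-effectiveness analysis needs. Their interpretation as effects relative to no treatment still rests on the absence of drift, but it does not rest on crossovers resembling anyone else.

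# Appendix

## A Proofs

Let $B$ be the lag operator, $Bg=(0,g(1),g(2),\dots)$, and let $I$ be the identity. Set $B^\infty=0$, and set $b^\infty=0$ for every scalar $b$, including $b=\pm1$. Write $Y(0)$ for the untreated path $(Y_w(0))_{w\ge1}$. Starting treatment in wave $k$ produces the path $Y(0)+B^{k-1}G_k$.

Every continuous linear functional on $\mathcal G$ has a unique representation (4), and $\|L\|=\sum_t|c_t|+|c_\infty|$. The composition $LB$ has coefficients $(c_{t+1})_{t\ge1}$ and $c_\infty$. Hence $\|LB\|\le\|L\|$ and $\delta(L)=\min_{|b|\le1}\|LB-bL\|$. By dominated convergence, $L$ commutes with expectations of uniformly bounded random elements of $\mathcal G$.

The proofs use three standard results (Rudin, 1991, Chapters 3 and 5).

- *Hahn–Banach.* If $A$ and $A'$ are disjoint nonempty convex sets and $A$ is open, there are a continuous linear $L$ and a constant $\kappa$ with $L>\kappa$ on $A$ and $L\le\kappa$ on $A'$. Also, a bounded linear functional on a subspace has an extension with the same norm.
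- *Banach–Alaoglu.* A norm-bounded, weak\*-closed set of functionals is weak\*-compact.
- *Schauder–Tychonoff.* A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

### A.1 Proof of Theorem 1

Fix $\beta<1$ and write $v_k=V_\beta(G_k)$. These variables are uniformly bounded. Starting treatment in wave $k$ adds $\beta^{k-1}v_k$ to the present value of the outcome path, and never starting adds zero. Assumptions 1 and 2 and a telescoping sum give
$$
V_\beta(\rho)=\sum_kE\big[(\beta^{k-1}v_k-\beta^kv_{k+1})\mathbf 1[C_k]\big].
$$
Dividing by $V_\beta(\pi)=(1-\beta)\sum_k\beta^{k-1}\pi_k>0$,
$$
\tau(\beta)=\sum_k\omega_kE\Big[\frac{v_k-\beta v_{k+1}}{1-\beta}\,\Big|\,C_k\Big].
$$
With $G_{k+1}(0)=0$, the integrand can be written in two ways:
$$
\frac{v_k-\beta v_{k+1}}{1-\beta}=\sum_{t\ge1}\beta^{t-1}\{G_k(t)-G_{k+1}(t-1)\}=v_k+\frac{\beta}{1-\beta}(v_k-v_{k+1}).
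$$
Since $G_k(t)-G_{k+1}(t-1)=Y_{k+t-1}(t)-Y_{k+t-1}(t-1)$, the first form gives (i). The second gives (ii) and the drift formula in the text. In a stable trial $v_k=V_\beta(g)$, which gives (iii) for $\beta<1$.

For $\beta=1$, stability implies
$$
\sum_{w\le\bar w}\rho_w=E\Big[\sum_{t=T_{\bar w}(0)+1}^{T_{\bar w}(1)}g(t)\Big].
$$
The same identity with $g\equiv1$ holds for $\sum_{w\le\bar w}\pi_w$. The inner sum has at most $\min\{D,\bar w\}$ terms. If $P[D=\infty]>0$, divide it by $\bar w$. The result converges boundedly to $g(\infty)\mathbf 1[D=\infty]$. Otherwise $E[D]<\infty$, and the inner sum converges to $Dg(\infty)$ while being dominated by $D\|g\|$. In either case, taking the ratio of limits completes (iii).

For (iv), equation (1) is a convolution, so absolute convergence gives
$$
\sum_w\beta^{w-1}\rho_w=\Big(\sum_k\beta^{k-1}\pi_k\Big)\Big(\sum_t\beta^{t-1}\lambda_t\Big).
$$
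The last factor equals $V_\beta(\Lambda)$. Equation (1) also rearranges to
$$
\pi_1\Lambda_w=\rho_w+\sum_{j<w}(\pi_j-\pi_{j+1})\Lambda_{w-j}.
$$
When $\pi_w$ is nonincreasing, this implies $|\Lambda_w|\le\sup_v|\rho_v|/\pi_1+\max_{t<w}|\Lambda_t|$. So $|\Lambda_w|$ grows at most linearly. ∎

### A.2 Two Lemmas

The first lemma turns equality of ITT paths into equality of data. A *partition* of a design's compliers divides them into countably many blocks. Each block is divided into classes, with a common finite bound on the number of classes per block. Class $j$ makes up a share $\alpha_j$ of its block and has take-up dates $s_j(1)<s_j(0)$. Write
$$
\Delta_j=B^{s_j(1)-1}-B^{s_j(0)-1}.
$$
For a member of class $j$ with curve $g$, assignment changes the outcome path by $\Delta_jg$.

**Lemma A1 (Observational Equivalence).** *Take a design satisfying Assumptions 1–3 and a partition of its compliers. Give each class two curves $g_j,g_j'\in\mathcal G$, uniformly bounded over all classes. Suppose that in each block*

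*(a) the classes share the same $s_j(1)$, or they share the same $s_j(0)$; and*

*(b) $\sum_j\alpha_j\Delta_j(g_j-g_j')=0$.*

*Then there are two stable trials with this design and identical data, such that class $j$ has curve $g_j$ in the first and $g_j'$ in the second.*

*Proof.* Give noncompliers zero potential outcomes in both trials, and draw $Z$ independently of everything else. It suffices to match, within each block and each arm, the joint distribution of the take-up date and the outcome path.

Fix a block. Let $J$ be the class of a random member, and let $x_j=\Delta_j(g_j-g_j')$. Draw variables $U_j$, one per class, uniform on $[0,1]$ and independent of each other and of $J$. Put
$$
X=\sum_{j\ne J}U_jx_j .
$$
We claim that $X+x_J$ has the same distribution as $X$. (For bounded scalars, the representation of a mean-zero variable as a difference of identically distributed variables goes back at least to Kwapień, 1984.) Let $\varphi$ be a smooth function of finitely many coordinates. By the fundamental theorem of calculus,
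$$
E[\varphi(X+x_J)-\varphi(X)\mid J=j]=E\int_0^1\nabla\varphi\Big(\sum_{i\ne j}U_ix_i+ux_j\Big)\cdot x_j\,du=E\Big[\nabla\varphi\Big(\sum_iU_ix_i\Big)\Big]\cdot x_j .
$$
The last expectation does not depend on $j$. Averaging with weights $\alpha_j$ therefore gives zero, by (b). Taking $\varphi$ to be sines and cosines of linear forms shows that all finite-dimensional distributions agree, which proves the claim.

Given a participant's curve and take-up dates, the outcome path in one arm can be specified freely. This determines $Y(0)$, and hence all potential outcomes through $Y_w(t)=Y_w(0)+g(t)$. Specify paths as follows.

| Common date | Trial | Path if $Z=1$ | Path if $Z=0$ |
|---|---|---|---|
| $s_j(1)$ | first | $X+x_J$ | $X-\Delta_Jg_J'$ |
| $s_j(1)$ | second | $X$ | $X-\Delta_Jg_J'$ |
| $s_j(0)$ | first | $X+\Delta_Jg_J$ | $X$ |
| $s_j(0)$ | second | $X+\Delta_Jg_J$ | $X+x_J$ |

The difference between arms is $\Delta_Jg_J$ in the first trial and $\Delta_Jg_J'$ in the second, as required. In the arm where the take-up date may vary across classes, the two trials give each participant the same date and path. In the other arm, the date is constant and the paths have the same distribution, by the claim. All potential outcomes are uniformly bounded. ∎

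**Lemma A2 (Geometric Weights).** *A nonzero continuous linear functional $L$ satisfies $LB=\beta L$ for a real $\beta$ if and only if $\beta\in(-1,1]$ and $L$ is a multiple of $V_\beta$.*

*Proof.* The equation says that $c_{t+1}=\beta c_t$ for all $t$ and $c_\infty=\beta c_\infty$. If $c_1\ne0$, summability forces $|\beta|<1$, and then $c_\infty=0$. If $c_1=0$, every $c_t$ vanishes, so $c_\infty\ne0$ and $\beta=1$. The converse follows by inspection. ∎

### A.3 Proof of Theorem 2

Suppose (3) holds. By Theorem 1(iii), $\sigma\tau(\beta)>\kappa$ in every trial satisfying $H_1$, and $\sigma\tau(\beta)\le\kappa$ in every trial satisfying $H_0$. Since $\tau(\beta)$ is a functional of the data, the hypotheses are distinguishable.

Conversely, suppose they are distinguishable. Let $K$ be the convex hull of $\{g-g':g\in H_1,\ g'\in H_0\}$. It is open because $H_1$ is. Define
$$
\mathcal C=\Big\{\sum_{k=1}^nq_kB^{k-1}h_k:\ n\ge1,\ q_1>0,\ q_2,\dots,q_n\ge0,\ h_k\in K\Big\}.
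$$
This set is convex because $K$ is. It is open because it is a union of translates of the open sets $q_1K$.

*Step 1: $0\notin\mathcal C$.* Suppose that $\sum_kq_kB^{k-1}h_k=0$, and rescale so that $\sum_kq_k=1$. Write each $h_k$ as a finite convex combination $\sum_i\gamma_{ki}(g_{ki}-g'_{ki})$, with $g_{ki}\in H_1$ and $g'_{ki}\in H_0$.

Consider a design with a single block, in which class $(k,i)$ has share $q_k\gamma_{ki}$ and take-up dates $s(1)=k$ and $s(0)=\infty$. Let $P[Z=1]=1/2$. Assumption 3 holds because $q_1>0$ and $D=\infty$. Conditions (a) and (b) of Lemma A1 also hold. The lemma gives two trials with identical data, one satisfying $H_1$ and the other $H_0$. This is a contradiction.

*Step 2: a separating functional.* By Hahn–Banach, some continuous linear $L_0$ is positive on $\mathcal C$. It is then positive on $K$. Letting $q_1\downarrow0$ shows that $L_0B^kh\ge0$ for all $k\ge1$ and $h\in K$.

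Fix $h_0\in K$ and $r>0$ such that $K$ contains the closed ball of radius $r$ about $h_0$. Define
$$
\mathcal M=\{L:\ Lh_0=1,\ \ LB^kh\ge0\text{ for all }k\ge0\text{ and }h\in K\}.
$$
This set is convex and weak\*-closed, and it contains $L_0/L_0(h_0)$. If $L\in\mathcal M$ and $\|x\|\le r$, then $L(h_0\pm x)\ge0$, so $\|L\|\le1/r$. By Banach–Alaoglu, $\mathcal M$ is weak\*-compact.

*Step 3: a geometric separating functional.* The map
$$
L\mapsto\frac{L+LB}{1+LBh_0}
$$
sends $\mathcal M$ into itself. It is weak\*-continuous, since its denominator is continuous and at least one. By Schauder–Tychonoff it has a fixed point $L$, which satisfies $LB=\beta L$ with $\beta=LBh_0\ge0$. By Lemma A2, $\beta\in[0,1]$ and $L$ is a positive multiple of $\sigma V_\beta$ for some sign $\sigma$.

Since $L\ge0$ on $K$, we have $\sigma V_\beta(g)\ge\sigma V_\beta(g')$ for all $g\in H_1$ and $g'\in H_0$. Let $\kappa=\sup_{H_0}\sigma V_\beta$, which is finite. A nonzero linear functional cannot attain a minimum on an open set, so $\sigma V_\beta>\kappa$ on $H_1$. This is (3). ∎

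### A.4 Proof of Theorem 3

Let $\underline p=\min\{p_1,p_\infty\}$ and $\delta_0(L)=\min_{b\in\mathbb R}\|LB-bL\|$. When $\delta_0(L)>0$, the next lemma raises $L(g)$ for every complier without changing any ITT effect.

**Lemma A3 (Hidden Gains).** *Fix a design satisfying Assumption 5, and suppose $0<\gamma<\delta_0(L)$. There are a partition of the compliers and curves $h_j\in\mathcal G$ such that $\sum_j\alpha_j\Delta_jh_j=0$ in each block, and every class has*
$$
\|h_j\|\le2,\qquad Lh_j\ge\underline p\,\gamma/6 .
$$

*Proof.* Put $r=2\underline p/3$ and $\varepsilon=r\gamma/4=\underline p\gamma/6$.

The functionals that agree with $LB$ on $\ker L$ are those of the form $LB-bL$. By Hahn–Banach, the restriction of $LB$ to $\ker L$ therefore has norm $\delta_0(L)$. Choose $u$ with $\|u\|\le1$, $Lu=0$, and $LBu=-\gamma$. Choose $f$ with $Lf=\varepsilon$ and $\|f\|\le2\varepsilon/\|L\|$. Since $\gamma<\|LB\|\le\|L\|$, we have $\|f\|\le r/2$.

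Let $q=1-p_1-p_\infty$. For each finite $d\ge2$ with $p_d>0$, form a block containing a fraction $p_d/q$ of the compliers. Give it three classes, with delays $1,d,\infty$ and shares $p_1,q,p_\infty$. This reproduces the design. If $q=0$, use one block and omit the middle class.

In block $d$, define
$$
\bar f=p_1(I-B)f+q(I-B^d)f .
$$
Then $\|\bar f\|\le2(1-p_\infty)\|f\|$, so $\|\bar f\|\le r$ and $|L\bar f|\le4(1-p_\infty)\varepsilon$. Assign the curves
$$
h_1=f-\frac{r}{p_1}u,\qquad h_d=f,\qquad h_\infty=\frac{r(I-B)u-\bar f}{p_\infty}.
$$
Substitution gives
$$
p_1(I-B)h_1+q(I-B^d)h_d+p_\infty h_\infty=0,
$$
which is the required block condition. Next, $Lh_1=Lh_d=\varepsilon$, and
$$
Lh_\infty\ge\frac{r\gamma-4(1-p_\infty)\varepsilon}{p_\infty}=4\varepsilon .
$$
Finally, $\|h_1\|\le r/2+r/p_1\le1$, $\|h_d\|\le r/2$, and $\|h_\infty\|\le3r/p_\infty\le2$. ∎

We now prove the theorem. Under Assumption 5, every stable trial has
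$$
\rho=\pi_1E[(I-B^D)g\mid D>0]. \tag{A1}
$$
For $\beta\in(-1,1]$, Lemma A2 then gives
$$
V_\beta(\rho)=\pi_1E[(1-\beta^D)V_\beta(g)\mid D>0].
$$
The weights $1-\beta^D$ are nonnegative. Their mean is at least $p_\infty$ and is fixed by the design. So a known multiple of $V_\beta(\rho)$ is a weighted average of compliers' present values. This proves sufficiency.

For necessity, suppose $H$ and $\mathcal O\setminus H$ are distinguishable in the design. Their convex hulls must be disjoint. Otherwise, there is a finite convex combination $\sum_j\alpha_j(g_j-g_j')=0$ with $g_j\in H$ and $g_j'\in\mathcal O\setminus H$. Make each delay a block, with classes of shares $\alpha_j$. Lemma A1 then contradicts distinguishability.

By Hahn–Banach, there are $L\ne0$ and $\kappa$ with $L>\kappa$ on $H$ and $L\le\kappa$ on $\mathcal O\setminus H$. Thus $H=\{g\in\mathcal O:Lg>\kappa\}$. Since $\mathcal O$ is convex and both pieces are nonempty, some $g_0\in\mathcal O$ has $Lg_0=\kappa$.

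Suppose $\delta_0(L)>0$, and take the curves $h_j$ from Lemma A3. For small $\eta>0$, every $g_0+\eta h_j$ lies in $H$, while $g_0$ lies in $\mathcal O\setminus H$. Lemma A1, with $g_j=g_0+\eta h_j$ and $g_j'=g_0$, again contradicts distinguishability. Hence $\delta_0(L)=0$. By Lemma A2, $L$ is a multiple of $V_\beta$ for some $\beta\in(-1,1]$. ∎

### A.5 Proof of Corollary 1

Suppose $\Psi$ has a LATE, and let $\kappa$ be interior to the range of $\Psi$. The estimand exceeds $\kappa$ in any trial satisfying the open hypothesis $H_\kappa=\{\Psi>\kappa\}$. It is at most $\kappa$ in any trial satisfying the complement. By Theorem 2, or by Theorem 3 with $\mathcal O=\mathcal G$, the set $H_\kappa$ is a half-space $\{\sigma V_\beta>r\}$.

The sets $H_\kappa$ are nested, and nested half-spaces have positively proportional defining functionals. Every $V_\beta$ equals one on the constant curve $g\equiv1$, so $\sigma$ and $\beta$ do not depend on $\kappa$.

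If $\Psi(g)<\Psi(g')$, choose $\kappa$ strictly between these values. Then $g'\in H_\kappa$ and $g\notin H_\kappa$, so $\sigma V_\beta(g)<\sigma V_\beta(g')$. Hence $\Psi$ is a nondecreasing function of $\sigma V_\beta$.

Conversely, let $\Psi=\phi\circ V_\beta$ with $\phi$ monotone. Theorem 1(iii), or Appendix A.4 in the fixed design, supplies an estimand $\tau$ that is a weighted average of compliers' $V_\beta(g)$. Each of the events $\{V_\beta(g)\le\tau\}$ and $\{V_\beta(g)\ge\tau\}$ therefore contains a positive mass of compliers. The complier means of $\Psi(g)$ on these two events bracket $\phi(\tau)$. A mixture of the two gives weights $W$ with $\phi(\tau)=E[W\Psi(g)]$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Let $b\in[-1,1]$ attain $\delta(L)$. For finite $d$,
$$
LB^d-b^dL=\sum_{j=0}^{d-1}b^j(LB-bL)B^{d-1-j},
$$
so $\|LB^d-b^dL\|\le d\,\delta(L)$. For $d=\infty$, both terms are zero. Since $\|g\|\le1$, equation (A1) gives
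$$
\Big|\frac{L(\rho)}{\pi_1}-E[(1-b^D)L(g)\mid D>0]\Big|\le m\,\delta(L).
$$
The weights $1-b^D$ are nonnegative, with mean $\nu=\sum_dp_d(1-b^d)\ge p_\infty$. Therefore $L(\rho)/(\pi_1\nu)$ is within $m\,\delta(L)/p_\infty$ of a point in $I_L$.

*Lower bound.* First, $\delta(L)\le2\delta_0(L)$. This is immediate if $\delta_0(L)$ is attained at some $|b|\le1$. If it is attained at $|b|>1$, then
$$
\delta_0(L)\ge|b|\,\|L\|-\|LB\|\ge(|b|-1)\|L\|,
$$
and replacing $b$ by its sign raises $\|LB-bL\|$ by at most $(|b|-1)\|L\|$.

If $\delta_0(L)=0$, there is nothing more to prove. Otherwise, take $0<\gamma<\delta_0(L)$ and the curves $h_j$ from Lemma A3. Apply Lemma A1 with $g_j=h_j/2$ and $g_j'=-h_j/2$. Both trials have $\|g\|\le1$, and they generate the same data.

Every complier has $L(g)\ge\underline p\gamma/12$ in the first trial and $L(g)\le-\underline p\gamma/12$ in the second. An estimand takes the same value in both, so it is at least $\underline p\gamma/12$ away from $I_L$ in one of them. Letting $\gamma\uparrow\delta_0(L)$ gives
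$$
e(L)\ge\underline p\,\delta_0(L)/12\ge\underline p\,\delta(L)/24 .\qquad∎
$$

### A.7 Proof of Theorem 5

Let $A_0=0$ and
$$
A_w=\sum_{k\le w}E\big[G_k(w-k+1)\mathbf 1[C_k]\big]=\sum_{t\le w}\pi_{w-t+1}E[Y_w(t)-Y_w(0)\mid T_w(1)\ge t>T_w(0)].
$$
Assumptions 1 and 2 give
$$
\rho_w=\sum_{t\le w}E\big[\{Y_w(t)-Y_w(t-1)\}\mathbf 1[C_{w-t+1}]\big]=\sum_{k\le w}E\big[\{G_k(w-k+1)-G_{k+1}(w-k)\}\mathbf 1[C_k]\big].
$$
For $k=w$, the subtracted term is zero. For $k<w$, Assumption 4 allows $G_{k+1}(w-k)$ to be replaced by $G_k(w-k)$. Hence $\rho_w=A_w-A_{w-1}$, and $\sum_{v\le w}\rho_v=A_w$.

Summation by parts gives
$$
\sum_{w\le\bar w}a_w\rho_w=\sum_{w\le\bar w}(a_w-a_{w+1})A_w,\qquad \sum_{w\le\bar w}a_w\pi_w=\sum_{w\le\bar w}(a_w-a_{w+1})\sum_{t\le w}\pi_{w-t+1}.
$$
These identities prove the first equality in (5) and show that the weights sum to one. Summing (1) over waves gives $A_w=\sum_{t\le w}\pi_{w-t+1}\Lambda_t$, which proves the second equality. ∎
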